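# Minimax Regret of Piecewise Linear Prediction with Large Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The context-tree predictors of Kozat, Singer and Zeitler have logarithmic regret against piecewise affine autoregressions, provided that the competitor pays a quadratic penalty on its coefficients. We determine how far this penalty can be reduced. We consider $n$ samples in $[-1,1]$, preceded by $p$ arbitrary initial samples. Competitors have order $p$, use a fixed partition into $J$ regions, and have slopes of norm at most $B\ge1$. On a grid that cuts every axis into the same two or more intervals, the minimax regret is asymptotic to
$$J\big[(p+1)\ln n+2(p-1)\ln B+2\ln\min\{n,\ln(eB)\}\big].$$
This holds for all $B\le\infty$ if $p=1$, and for $\ln B\le n/(\ln n)^{4p+10}$ if $p\ge2$.

Removing the penalty therefore doubles the scalar regret to $4J\ln n$. For $p\ge2$ it makes the regret linear on every partition into two or more boxes, and exactly $n$ on grids. The regret also depends on the shape of the regions. For $p=2$ and a single threshold $a$ on the latest sample, it is asymptotic to $\frac12(1+|a|)^2\ln B$ when $\ln n\ll\ln B\ll n$.

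**Index Terms:** universal prediction, piecewise linear, context tree, threshold autoregression, lower bounds.

## I. Introduction

Piecewise affine autoregressions are among the simplest nonlinear models of a time series [2]. Kozat, Singer and Zeitler [1] showed how to compete with them on every bounded sequence, with a context tree selecting the partition. Their parameter regret is $(p+1)\ln n$ per region, measured against the competitor's loss plus a penalty $\delta\|w\|^2$. The regret posed in Equation (1) of [1] contains no penalty. In this paper we study that regret as a function of the size of the coefficients.

Let $|x[t]|\le1$ for $1-p\le t\le n$. A general amplitude $A_x$ multiplies all regrets by $A_x^2$. The first $p$ samples are arbitrary, are shown to the predictor, and are not scored. The regressor at round $t$ is $r_t=(x[t-1],\dots,x[t-p])$.

Given a partition $\mathcal P=\{R_1,\dots,R_J\}$ of $[-1,1]^p$ and $1\le B\le\infty$, a *competitor* is a function with $f(r)=w_j\cdot r+c_j$ on $R_j$, where $\|w_j\|_2\le B$ and $c_j\in\mathbb R$. The minimax regret over sequential predictors $\hat x$ is
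$$V_n(\mathcal P,B)=\inf_{\hat x}\sup_x\Big\{\sum_{t=1}^n(x[t]-\hat x[t])^2-\inf_f\sum_{t=1}^n(x[t]-f(r_t))^2\Big\}.$$
Predicting zero shows that $V_n\le n$.

In a *box partition*, every region is a product of intervals of positive length. A *grid* cuts every axis into the same $q\ge2$ such intervals, so $J=q^p$. Every partition of $[-1,1]$ into at least two such intervals is a grid, as is the quadrant partition of [1, Sec. IV]. Define
$$\Lambda=(p+1)\ln n+2(p-1)\ln B+2\ln\min\{n,\ln(eB)\},$$
where the middle term is zero if $p=1$.

We first show that $V_n\le J\Lambda+O(J\ln\ln n)$ for every partition. Our main result is a matching lower bound on every fixed grid, for all $B$ when $p=1$ and for $\ln B\le n/(\ln n)^{4p+10}$ when $p\ge2$. In particular, the unpenalized scalar bound $O(2J\ln(n/J))$ announced in [1, Eq. (2)] has the right order, but its true constant is $4J$.

We then show that for $p\ge2$ a single axis-parallel split already makes the unpenalized regret linear. Finally, we find the leading term for a threshold on the latest of two samples. For $\ln n\ll\ln B\le n/(\ln n)^{18}$, the four quadrants cost about $8\ln B$, whereas splitting only on the sign of $x[t-1]$ costs about $\frac12\ln B$.

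Lower bounds of order $\ln n$ are known for linear regression [3] and linear prediction [5]. They were extended to piecewise models in [6], [7] and in [1, Thm. 5], which treats scalar predictors on concentric regions. These bounds do not grow with $B$. In the other direction, tuning the ridge forecaster of [3], [4] to $B$ gives roughly $(p+1)(\ln n+2\ln B)$ per region. Unknown region boundaries cause a separate difficulty, studied in [10]. Our lower bounds hold with known boundaries.

The closest work concerns regression with freely chosen regressors. Gaillard et al. [8] asked whether regret can be bounded uniformly over coefficients and regressors. Chen, Qian, Rakhlin and Zhivotovskiy [9] proved that this regret is $\Theta(\ln n)$ in dimension one and linear in higher dimensions. That dichotomy is theirs, and Lemma 4 below is a quantitative version of its negative half.

Lower bounds for regression do not transfer to prediction. Here every outcome becomes a coordinate of the next $p$ regressors, and one misplaced regressor can cost a steep competitor about $B^2$. We show that a single sequence can nevertheless extract the full regret from all regions of a grid at once. We also show that this is impossible for the threshold partition.

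Our upper bounds use the Aggregating Algorithm [3] with clipping and a heavy-tailed prior, as in [11]. Our lower bounds use sources that follow their own parameter estimate, as the beta–Bernoulli sources of [3], [5] do. The geometric magnification of an estimation error recalls feedback coding [12].

Section II gives the upper bounds, and Section III matches them on grids. Section IV proves linear regret, and Section V treats a single threshold.

Implied constants, including those in $\lesssim$ and $\gtrsim$, never depend on $n$ or $B$. They depend only on $p$ in Section II, and may depend on $\mathcal P$ afterwards. We take $n$ sufficiently large unless stated otherwise.

## II. Upper Bounds: Known Regions and Context Trees

**Theorem 1:** *For every partition into $J$ regions and every $1\le B\le\infty$,*
$$V_n(\mathcal P,B)\le J\Lambda+O(J\ln\ln n).$$
*Given a finite context tree, one predictor, which may depend on $n$ and $B$, achieves this bound simultaneously for all partitions represented on the tree.*

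### A. Proof of Theorem 1

We use the following form of the Aggregating Algorithm [3]. Suppose that outcomes and expert predictions lie in $[-1,1]$, that expert $\theta$ has total squared error $l(\theta)$, and that $\pi$ is a prior. Then some sequential predictor with values in $[-1,1]$ has loss at most $-2\ln\int e^{-l(\theta)/2}d\pi(\theta)$. If $\pi$ has density at least $\pi_K$ on a set $K$, Jensen's inequality bounds this by
$$\operatorname{avg}_K l+2\ln\frac1{\pi_K\operatorname{vol}K}.\tag{1}$$
Clipping a prediction $f$ to $[-1,1]$ lowers its squared error by at least $(|f|-1)_+^2$.

**Lemma 1:** *Consider at most $n$ rounds with arbitrary regressors in $[-1,1]^p$ and outcomes in $[-1,1]$. Against affine functions with slope norm at most $B<\infty$, one can achieve regret*
$$(p+1)\ln n+2(p-1)\ln B+2\ln\ln(eB)+O(1).$$
*For $p=1$ and $B=\infty$, one can achieve $4\ln n+2\ln\ln n+O(1)$.*

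*Proof:* Put $u_t=r_t-r_1$ and write the competitor as $f_t=c+w\cdot u_t$. We may assume that it is no worse than the zero function, so $\sum f_t^2\le4n$.

For finite $B$, use clipped affine experts $(c',w')$ with prior density proportional to $e^{-|c'|}(1+\|w'\|)^{-p}$ on $\|w'\|\le3B$. The normalizing constant is $O(\ln(eB))$. Let
$$K=\big\{(1+s)(c,w)+\Delta:\ |s|\le\tfrac1{2\sqrt n},\ \|\Delta\|\le\tfrac1{\sqrt n}\big\}.$$
This set lies in the support of the prior, and
$$\operatorname{vol}K\gtrsim n^{-(p+1)/2}(1+\|w\|),\qquad \pi_K\gtrsim\frac{e^{-3|c|/2}}{(1+\|w\|)^p\ln(eB)}.$$
Since $K$ is symmetric about $(c,w)$, the linear term of the unclipped loss averages to zero. The quadratic term is $O(1)$ throughout $K$. Clipping saves at least $(|c|/2-2)_+^2$ in round one, which offsets the cost $3|c|$ in (1) up to a constant. This proves the first bound.

For $p=1$, index experts by $(i,k,c',v')$, with $1\le i\le n$ and $0\le k\le\lceil\log_2n\rceil$. Before clipping, such an expert predicts $c'$ for $t<i$ and $c'+v'u_t/(2^k|u_i|)$ for $t\ge i$. If $u_i=0$ it always predicts $c'$. The prior is uniform in $(i,k)$ and has density $e^{-|c'|-|v'|}/4$ in $(c',v')$.

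Let $U=\max|u_t|$. If $U=0$, take $v=0$ below, and no comparison of slopes is needed. Otherwise let $i$ be the first round with $|u_i|\ge U/n$. Choose $k$ so that $U'=2^k|u_i|\in[U,2U]$, and put $v=wU'$. Let $K$ be the square of side $2/\sqrt n$ centered at $(c,v)$.

The predictions $f'_t=c'+v'u_t/U'$ have average excess loss $O(1)$ on $K$. They satisfy $\max_t|f'_t|\ge(|c'|+|v'|)/5$, so clipping saves at least $((|c'|+|v'|)/5-1)_+^2$. After clipping, omitting the slope before round $i$ costs at most $4|v'|$. The quadratic saving offsets this cost and the exponential factor of the prior, up to a constant. What remains in (1) is $2\ln(n\ln n)+2\ln n+O(1)$. ∎

Apply Lemma 1 in each region. The only case it does not cover is $p\ge2$ with $\ln(eB)>n$, where $\Lambda\ge n$ and predicting zero suffices.

For a tree, aggregate the resulting predictors with the context-tree weights $2^{-C(\mathcal P)}$. These sum to one and satisfy $C(\mathcal P)\le2J-1$ [1], [13], so the additional regret is $O(J)$. ∎

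## III. Lower Bounds: Grid Partitions

**Theorem 2:** *Fix $p$ and $\mathcal P$.*

*(a) If $\mathcal P$ is a box partition and $B\ge1$, then $V_n(\mathcal P,B)\ge(p+1)J\ln n-O(\ln\ln n)$.*

*(b) If $\mathcal P$ is a grid and $p=1$, then $V_n(\mathcal P,B)=J\Lambda+O(\ln\ln n)$ for $1\le B\le\infty$. In particular,*
$$V_n(\mathcal P,\infty)=4J\ln n+O(\ln\ln n).$$

*(c) If $\mathcal P$ is a grid, $p\ge2$ and $0\le\ln B\le n/(\ln n)^{4p+10}$, then*
$$V_n(\mathcal P,B)=J\Lambda\Big(1+O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big).$$

Part (a) shows that the constant $(p+1)J$ in [1, Thm. 4] is optimal. By Theorem 1, only lower bounds remain to be proved. Throughout this section $L=\lceil\ln n\rceil$, and a probability is *negligible* if it is $o(1/n)$.

### A. Sources that follow a ridge estimate

Given offsets $g_t$, features $\phi_t\in\mathbb R^d$ and $\lambda>0$, let $\theta_t$ minimize
$$\sum_{s\le t}(x[s]-g_s-\theta\cdot\phi_s)^2+\lambda\|\theta\|^2.$$
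Define the ridge prediction $m_t=g_t+\theta_{t-1}\cdot\phi_t$, and put
$$e_t=x[t]-m_t,\qquad G_t=\lambda I+\sum_{s\le t}\phi_s\phi_s^T,\qquad h_t=\phi_t^TG_t^{-1}\phi_t.$$
The standard recursive least squares identities (see, e.g., [4]) are
$$\theta_t=\theta_{t-1}+G_t^{-1}\phi_te_t,\qquad 1-h_t=\frac{\det G_{t-1}}{\det G_t},\tag{2}$$
$$\sum_{t\le n}(x[t]-g_t-\theta_n\cdot\phi_t)^2+\lambda\|\theta_n\|^2=\sum_{t\le n}e_t^2(1-h_t).\tag{3}$$
We run a separate recursion in each region, and give $x[t]$ conditional mean $m_t$. Offsets and features are always determined by the past.

**Lemma 2:** *For such a source, $\Pr(\max_t\|\theta_t\|_\infty>\tau)\le2d\,e^{-\lambda\tau^2/2}$.*

*Proof:* By (2), $\theta_t$ is a martingale. The Sherman–Morrison formula gives $G_t^{-1}\phi_t\phi_t^TG_t^{-1}\preceq G_{t-1}^{-1}-G_t^{-1}$. Hence $\sum_t(G_t^{-1}\phi_t)_i^2\le1/\lambda$ for each coordinate $i$. Given the past, $e_t$ lies in an interval of length two. Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give the claim. ∎

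**Lemma 3:** *Let a random sequence in $[-1,1]$ have innovations $e_t$ and conditional variances $v_t$. Let $h_t\in[0,1]$ be determined by the past, and let $U,\Gamma\ge0$ be constants. Suppose that, with probability at least $1-1/n$, we have $\sum v_th_t\ge U$ and some competitor has loss at most $\sum e_t^2(1-h_t)-\Gamma$. Then*
$$V_n\ge(1-1/n)(U+\Gamma)-5.$$

*Proof:* Every predictor has expected loss at least $\mathbb E\sum e_t^2$. The best competitor has loss $l^*\le n$. Thus $\sum e_t^2-l^*$ is at least $\sum e_t^2h_t+\Gamma$ on the stated event, and at least $\sum e_t^2h_t-5n$ off it. Take expectations and use $\mathbb E\sum e_t^2h_t=\mathbb E\sum v_th_t$. ∎

Our sources may *halt*, after which $x[t]=0$ and $h_t=0$. Halting will always have negligible probability.

### B. Proof of Theorem 2(a)

Use $g_t=0$, $\phi_t=(r_t,1)$ and $\lambda=L^4$. Halt if a coordinate of an estimate exceeds $1/L$ in absolute value, which is negligible by Lemma 2.

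With probability $1/L$, draw $x[t]$ uniformly from $[-1,1]$. Otherwise draw it from $\{-1,1\}$, so that the overall mean is $m_t$. Then $v_t=1-O(1/L)$ and $h_t=O(L^{-4})$.

In each region, fix small cubes around $p+1$ affinely independent interior points. Any $p$ consecutive samples land in a given cube with conditional probability $\gtrsim L^{-p}$. By Azuma's inequality, every cube is hit $\gtrsim nL^{-p}$ times, except with negligible probability.

In that case every region has $\lambda_{\min}(G_n)\gtrsim nL^{-p}$, and (2) gives $\sum v_th_t\ge(p+1)J\ln n-O(\ln L)$. The final estimates have slope norm at most one, so (3) and Lemma 3 apply. ∎

### C. Proof of Theorem 2(b)

We first describe a sampling rule that is also used for part (c). Number the intervals from left to right by *symbols* $k=1,\dots,q$. Put $a_1=-1$ and $a_q=1$, and let $a_k$ be the midpoint of interval $k$ otherwise. A sample with symbol $k$ and *displacement* $\delta\ge0$ equals $a_k+\delta$ if $k<q$, and $1-\delta$ if $k=q$. Let $s_t$ be $-1$ if $x[t]$ has symbol $1$, $+1$ if it has symbol $q$, and $0$ otherwise.

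Suppose that each symbol has been assigned a displacement of at most $\nu=o(1)$, and that the desired mean is $m_t=o(1)$. Give each inner symbol probability $\nu$, and choose the two remaining probabilities to make the mean exactly $m_t$. Conditionally on the past, every symbol then has probability at least $\nu$, and
$$\Pr(s_t=\pm1)=\tfrac12(1\pm m_t)+O(\nu),\qquad v_t=1-m_t^2-O(\nu).\tag{4}$$

Now let $p=1$. By part (a) we may assume $\ln B\ge L^6$. Set
$$\nu=L^{-3},\qquad\lambda=L^8,\qquad N=\Big\lfloor\min\Big\{\frac n{L^6},\frac{\ln B}{2L}\Big\}\Big\rfloor,\qquad\mu=\frac{\sqrt{2\ln(N/L^4)}}L.$$
Note that $\mu^2\le2/L$. Start from $x[0]=-1$. Each region passes through three phases, counted in its own visits. A phase specifies the displacement of the regressor and the mean of the sample that follows it.

1. For $\lfloor\nu n/6\rfloor$ visits the displacement is zero. The mean follows a ridge recursion with $g_t=0$ and $\phi_t=1$. Call its final estimate $c$.
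2. Next come at most $N$ blocks of $L^2$ visits. In block $i$ the displacement is $\delta_i=n^{-2(N-i+1)}$, the mean is $c$, and we set $h_t=0$. The block *succeeds* if all its outcomes have $s_t\ne0$ and $\sum s_t\ge\mu L^2$. The phase ends at the first success, say in block $i^*$.
3. From then on the displacement is $\delta_{i^*}$. The mean follows a new ridge recursion with $g_t=c+\mu$ and $\phi_t=1$. Call its final estimate $\theta$.

Displacements depend only on the symbols, so the sampling rule is well defined. Halt if an estimate exceeds $\nu$ in absolute value, or if all $N$ blocks of a region fail. The first event is negligible by Lemma 2.

For the second event, (4) shows that each sign pattern of a block has conditional probability $\gtrsim2^{-L^2}$. For this calculation, an interrupted block is completed with fair signs. We use the standard bound
$$2^{-b}\binom bk\ge\frac{e^{-b(u^2/2+u^4)}}{b+1},\qquad u=\frac{2k}b-1,$$
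with $b=L^2$ and $k=\lceil b(1+\mu)/2\rceil$. It gives success probability $\gtrsim L^{-2}e^{-L^2\mu^2/2}=L^2/N$. Hence $N$ failures have probability $e^{-\Omega(L^2)}$.

By Azuma's inequality, every region is visited at least $\nu n/2$ times, except with negligible probability. Phases 1 and 3 then both last at least $\lfloor\nu n/6\rfloor$ visits. The $i$th visit of either phase has $h_t=1/(\lambda+i)$. Therefore
$$\sum v_th_t\ge2J\ln n-O(\ln L).$$

In each region, take the competitor that predicts $c+(\mu+\theta)\delta/\delta_{i^*}$ at displacement $\delta$. Its slope is at most $n^{2N}\le B$. In phases 1 and 3 it equals the final ridge fit, so (3) applies. On failed blocks it is within $n^{-2}$ of the mean $c$.

On the successful block, $e_t=s_t+O(\nu)$. There the competitor's loss is below $\sum e_t^2$ by
$$2(\mu+\theta)\sum e_t-L^2(\mu+\theta)^2\ \ge\ L^2\mu^2-O(1).$$
Lemma 3 therefore applies with $\Gamma=2J\ln\min\{n,\ln B\}-O(\ln L)$. ∎

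### D. Proof of Theorem 2(c)

The displacements will obey a slowly exploding recursion of order $p-1$, and the competitor will predict from the residual of that recursion. Growth from scale about $1/B$ to scale about $1$ forces $p-1$ coefficients to be learned to precision about $1/(B\sqrt n)$. A small bias in the signs $s_t$ steers the recursion. The competitor reads this bias from the residual, so steering gives the sequential predictor no advantage.

By part (a) we may assume $B\ge L^9$. Set
$$\epsilon=L^{-1},\quad\nu=L^{-2},\quad\gamma=L^{-4},\quad\tau=L^{-6},\quad W=L^{2p+3},\quad Q=L^3W,\quad\lambda=L^{12}Q.$$
Let $Z_t=L^6e^{\kappa t}$, where $\kappa$ is chosen so that $Z_n=B/(6L^2)$. The hypothesis on $B$ gives
$$0<\kappa\le\frac{\ln B}n\le\frac1{QW}.$$

Write the displacement of $x[t]$ as $2z_t/B$. Let $T_t=\sin^2(\pi t/W)$ if $p-1$ divides $t$, and $T_t=0$ otherwise. We will keep the tracking error
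$$D_t=\ln(z_t/Z_t)-T_t$$
small. All initial samples have symbol $1$, and $D_t=0$ for $t<0$.

*Step 1: The ridge recursions.* In every region use
$$g_t=z_{t-1}-e^{\kappa(p-1)+\gamma s_{t-1}}z_{t-p},\qquad\psi_t=(1,z_{t-2},\dots,z_{t-p}),\qquad\phi_t=(g_t,\psi_t).$$
A region of the grid fixes the last $p$ symbols, so these are affine functions of $r_t$ within each region. If $(\alpha,\beta)$ is the current estimate of the region visited at round $t$, then $m_t=(1+\alpha)g_t+\beta\cdot\psi_t$.

With sums running over the earlier visits to that region, define
$$H=\lambda I+\sum\psi_s\psi_s^T,\qquad\ell_t=\psi_t^TH^{-1}\psi_t,$$
$$\bar x_t=\psi_t^TH^{-1}\sum\psi_sx[s],\qquad\xi_t=g_t-\psi_t^TH^{-1}\sum\psi_sg_s.$$
Minimizing the ridge objective first over $\beta$ gives the identity below. The inequality is Cauchy–Schwarz:
$$m_t=\bar x_t+(1+\alpha)\xi_t,\qquad\bar x_t^2\le t\ell_t.\tag{5}$$

Before round $t$, the region's Gram matrix has determinant $S\det H$, where the Schur complement is
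$$S=\lambda+\min_b\Big\{\sum(g_s-b\cdot\psi_s)^2+\lambda\|b\|^2\Big\}.$$
By (3), applied with outcomes $g_s$, round $t$ increases $S$ by $\xi_t^2/(1+\ell_t)$. It multiplies $\det H$ by $1+\ell_t$. Thus (2) gives
$$(1-h_t)^{-1}=1+\ell_t+\xi_t^2/S.\tag{6}$$

*Step 2: The source.* Halt as soon as $|D_t|>2\epsilon$ or a coordinate of an estimate exceeds $\tau$ in absolute value. Let $d_t=1$ if $D_{t-2p+2}\ge0$, and $d_t=-1$ otherwise.

For $t\ge0$ and each possible symbol of $x[t]$, choosing $z_t$ is equivalent to choosing $g_{t+1}$. We require
$$|g_{t+1}|\le8p\tau Z_t,\qquad m_{t+1}\in\{-\epsilon d_{t+1},\,-2\epsilon d_{t+1}\},\tag{7}$$
and among these choices we take one that maximizes $|\xi_{t+1}|$. For $t\ge1$, the symbol is then drawn by the sampling rule, with mean $m_t$.

We check that both values in (7) are attainable. For every allowed $g_{t+1}$ we have $0<z_t\le3Z_t$, so the displacement is at most $\nu$. The update at round $t$ moves an estimate by at most $2/\sqrt\lambda\le\tau$. The estimate used at round $t+1$ therefore satisfies
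$$|\alpha|\le2\tau,\qquad|\beta\cdot\psi_{t+1}|\le6p\tau Z_t.$$
Since $\tau Z_t\ge1$, the continuous function $g_{t+1}\mapsto m_{t+1}$ is below $-1$ at one end of the allowed interval and above $1$ at the other. It therefore takes both values.

*Step 3: Halting is negligible.* Lemma 2 handles the estimates. For the tracking error, (7) gives
$$D_t-D_{t-p+1}=\gamma s_t+O(\tau+1/W)=\gamma s_t+O(L^{-6}).$$
These increments are at most $2\gamma$ in absolute value. If $D_{t-p+1}>\epsilon$, then $d_t=1$, and by (4) the increment has conditional mean at most $-\gamma\epsilon/2$.

Fix a residue class modulo $p-1$. By Hoeffding's lemma, $\exp(\epsilon D_t/(4\gamma))$ is a supermartingale along this class during any excursion above $\epsilon$. An excursion starts at height at most $\epsilon+2\gamma$, so it passes $2\epsilon$ with probability at most $e^{-L^2/5}$. The same holds below $-\epsilon$, and there are at most $n$ excursions. Halting is therefore negligible.

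Any $p$ prescribed consecutive symbols have conditional probability at least $L^{-2p}$. Consequently, except with negligible probability, the source does not halt and every stretch of $W/L$ rounds visits every region at every residue modulo $p-1$. We work on this event from now on.

*Step 4: Growth of $H$.* Each complete period $(iW,(i+1)W]$ contains a stretch of $W/L$ rounds on which $\sin^2(\pi t/W)=o(1)$, and another on which it is $1-o(1)$. Also $Z_t=(1+o(1))Z_{iW}$ throughout the period.

Divide the last $p-1$ coordinates of $\psi_t$ by $Z_{iW}$. In each region, the first stretch supplies a vector $(1,\dots,1)+o(1)$. Up to $o(1)$, the second supplies all $p-1$ vectors obtained by replacing one of its last $p-1$ entries by $\exp(1)$. These $p$ limiting vectors are linearly independent. Hence each period adds to each region's $H$ at least a constant multiple of
$$\operatorname{diag}(1,Z_{iW}^2,\dots,Z_{iW}^2).\tag{8}$$

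It follows that $\ell_t\lesssim1/Q$ for all $t$. Indeed, if $t\le(Q+1)W$, then $\|\psi_t\|^2\lesssim L^{12}=\lambda/Q$. Otherwise apply (8) to the last $Q$ complete periods, for which $Z_{iW}\ge e^{-2}Z_t$.

The last $n/\ln B$ rounds have $Z_t\ge Z_n/e$. So at the end, in every region,
$$\det H\gtrsim\frac nW\Big(\frac{nZ_n^2}{W\ln B}\Big)^{p-1}.\tag{9}$$

*Step 5: Growth of $S$.* For the symbol actually drawn at time $t$, compare two choices that attain the two values in (7). They have the same $\psi_{t+1}$ and the same $H$, and their values of $x[t]$ differ by at most $\nu$. Their values of $\bar x_{t+1}$ therefore differ by at most $\nu\sqrt{\ell_{t+1}}\le\nu$.

Their values of $m_{t+1}$ differ by $\epsilon$. By (5), one of them has $|\xi_{t+1}|\ge\epsilon/3$, and hence so does the choice that we made.

Every region is visited in every period, so at round $t$,
$$S\gtrsim\lambda+\epsilon^2t/W.\tag{10}$$
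By (5) we also have $\xi_t^2\lesssim1+t/Q$. Substituting in (6),
$$h_t\lesssim\frac1Q+\frac1\lambda+\frac W{\epsilon^2Q}\lesssim\frac1L.$$

*Step 6: The regret.* We have $v_t=1-O(L^{-2})$ and $h_t=O(1/L)$. Combining (2), (9) and (10) gives
$$\sum v_th_t\ge(1-O(1/L))\,J\big[(p+1)\ln n+2(p-1)\ln B-O(\ln\ln(nB))\big].$$
As a function of $r_t$, the final ridge fit in each region has slope norm $(B/2)(\sqrt2+o(1))\le B$. It is therefore a competitor, and (3) and Lemma 3 complete the proof. ∎

## IV. Lower Bounds: Linear Regret

**Theorem 3:** *Let $p\ge2$.*

*(a) If $\mathcal P$ is a grid, then $V_n(\mathcal P,\infty)=n$ for every $n\ge1$.*

*(b) If $\mathcal P$ is a fixed box partition with $J\ge2$, then $V_n(\mathcal P,B)=\Theta(\min\{n,\ln(nB)\})$, uniformly in $1\le B\le\infty$.*

Thus, on the quadrant partition of [1], no algorithm has smaller worst-case unpenalized regret than the one that always predicts zero.

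### A. Proof of Theorem 3(a)

Let $y_t$ be independent fair signs, and put $x[t]=y_t(1-z_t/M)$ with $z_t=2$ for $t<0$. Write $j(t)=(y_{t-1},\dots,y_{t-p})$. Fix $K\ge2$ and give each sign pattern $j$ a number $\vartheta_j$, initially $K+1$.

At each time $t\ge1$, add $y_t/z_{t-2}$ to $\vartheta_{j(t)}$. After this update, and also at $t=0$, set $z_t=\vartheta_{j(t+1)}z_{t-1}$.

By induction, the updates total at most one in absolute value, and $K\le z_t/z_{t-1}\le K+2$ for $t\ge0$. The $z_t$ do not depend on $M$. For large $M$, distinct patterns therefore correspond to distinct regions.

Using the final values $\vartheta_j^*$, take the competitor $f(r_t)=\vartheta^*_{j(t)}z_{t-2}-z_{t-1}$. Then
$$|f(r_t)-y_t|=\Big|\sum_{s>t,\ j(s)=j(t)}y_s\frac{z_{t-2}}{z_{s-2}}\Big|\le\frac1{K-1}.$$
As $M\to\infty$, $x[t]\to y_t$ uniformly, and all conditional variances tend to one. Hence $V_n\ge n-n/(K-1)^2$. Let $K\to\infty$. ∎

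### B. Proof of Theorem 3(b)

**Lemma 4:** *Let $0<h<1$, $0<\rho\le1$ and $4n(1-h)^{-N/2}\le B<\infty$. For signs $y_1,\dots,y_N$, there are vectors $\Delta_i\in[-1/n,1/n]^2$, each depending only on $y_1,\dots,y_{i-1}$, with the following property. For every $k\le N$, some $w$ with $\|w\|\le B$ satisfies*
$$\sum_{i\le k}(\rho y_i-w\cdot\Delta_i)^2\le\rho^2k(1-h).$$

*Proof:* Run the scalar ridge recursion on the outcomes $y_i$, with
$$\lambda=4/h,\qquad\phi_i=2(1-h)^{-i/2},\qquad g_i=-\theta_{i-1}\phi_i.$$
Then $e_i=y_i$, $G_i=\lambda(1-h)^{-i}$ and $h_i=h$. By (2), $|\theta_i|\le\sum_{s\ge1}\frac h2(1-h)^{s/2}\le1$. Take $\Delta_i=\frac2B(\phi_i,g_i)$ and $w=\frac{\rho B}2(\theta_k,1)$, and apply (3). ∎

The upper bound in Theorem 3(b) follows from Theorem 1 and $V_n\le n$. For the lower bound, Theorem 2(a) and monotonicity in $B$ allow us to assume $n^2\le B<\infty$.

Let $R=I_1\times\dots\times I_p$ be the region containing $(1,\dots,1)$. The set $\mathcal S=\{i:\inf I_i>-1\}$ is nonempty because $J\ge2$. Choose $m$, $b$ and $\rho>0$ such that $[m-2\rho,m+2\rho]\subset(-1,1)$ lies below every $I_i$ with $i\in\mathcal S$, while $[b-\rho,b+\rho]$ lies inside every $I_i$. Put $u_i=b$ for $i\in\mathcal S$, and $u_i=m$ otherwise.

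The source consists of $N=\lfloor\min\{\log_2(B/(4n)),\,n/(2p+1)\}\rfloor$ blocks of length $2p+1$. All samples outside the blocks equal $m$. Each block attempts to write $u_p,\dots,u_1$ in this order.

- A letter $m$ is always written.
- A letter $b$ is written with probability $\pi_0=\rho/(2+\rho)$. Otherwise we write $m-\rho(b-m)/2$ and fill the rest of the block with $m$.
- The $i$th completed word is followed by $m+\rho y_i$, with a fresh fair sign $y_i$, and then by $p$ copies of $m$.

While attempting the $i$th completion, we perturb the letters $(u_1,u_2)$ by the vector $\Delta_i$ of Lemma 4, with $h=3/4$. Every sample has conditional mean within $1/n$ of $m$.

A regressor in $R$ must have a sample near $b$ at every lag in $\mathcal S$. In any regressor, all samples near $b$ come from one block, and their lags form a translate of a subset of $\mathcal S$. Hence $R$ is visited exactly when a word has just been completed.

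Take the competitor that equals $m$ outside $R$, and $m+w\cdot\Delta_i$ at the $i$th visit to $R$. Its expected loss outside $R$ exceeds the sum of the conditional variances by at most $1/n$. Inside $R$ it saves at least $3\rho^2/4$ per visit. Therefore
$$V_n\ge\tfrac34\rho^2\pi_0^{|\mathcal S|}N-1/n\gtrsim\min\{n,\ln(nB)\}.\qquad∎$$

## V. 2-Dimensional Prediction with a Single Threshold

Theorem 3(b) gives the same order for every partition into two or more boxes. We now show that the constant depends on the geometry, so the grid hypothesis in Theorem 2(c) cannot be dropped.

**Theorem 4:** *Let $p=2$ and fix $a\in(-1,1)$. Let $\mathcal P_a$ consist of $R_+=\{x[t-1]\ge a\}$ and $R_-=\{x[t-1]<a\}$. For $1\le B<\infty$,*
$$V_n(\mathcal P_a,B)=\tfrac12(1+|a|)^2\ln B+O\Big(\ln n+\frac{(\ln B)^2}n\Big).$$

The coefficient of $\ln B$ in Theorem 1 would be $4$. The proof shows that only one of the two regions can contribute to this term, and only while its outcomes stay essentially on the other side of the threshold.

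### A. Proof of the lower bound

The source below never takes the value $a$, so by reflection we may assume $a\ge0$. We may also assume $B>4n$, since otherwise the main term is $O(\ln n)$.

Define $m$ and $\rho$ by $m-\rho=-1$ and $m+\rho=a-1/n$. Apply Lemma 4 with $N=\lfloor n/3\rfloor$ and $1-h=(B/(4n))^{-2/N}$. With independent fair signs $y_i$, write the $N$ triples
$$a-\tfrac2n+\Delta_{i,2},\qquad a+\tfrac2n+\Delta_{i,1},\qquad m+\rho y_i.$$
All other samples equal $a-1/n$.

Only the third sample of each triple is predicted from $R_+$. On $R_-$, the constant $a$ has total loss $O(1/n)$. Thus $V_n\ge\rho^2Nh-O(1/n)$. Finally, $\rho^2=(1+a)^2/4-O(1/n)$, and $1-e^{-u}\ge u-u^2/2$ gives
$$Nh\ge2\ln B-O\big(\ln n+(\ln B)^2/n\big).\qquad∎$$

### B. Proof of the upper bound

Put $\eta=1/n$. Call round $t$ *narrow* if the regressors seen in its region, including $r_t$, have diameter at most $\eta$. Otherwise call it *wide*. Let $t_0$ be the first wide round, or $n+1$ if there is none. The predictor can recognize each of the following groups of rounds as they occur, and treats them separately.

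We may assume that the competitor is no worse than zero in each region. Then $\sum f(r_t)^2\le4n$.

*Rounds before $t_0$.* Predict $x[t-2]$. Among $x[0],\dots,x[t_0-2]$, samples on the same side of $a$ are within $\eta$ of each other. Consider their string of sides.

Suppose that the string contains both $++$ and $-+$, or both $--$ and $+-$. Comparing the second coordinates of the two corresponding regressors shows that all these samples are within $3\eta$ of each other. In every other case, the string alternates or changes side at most once. So $|x[t]-x[t-2]|\le3\eta$ for all but four rounds $t<t_0$, and the loss is $O(1)$.

*Wide rounds of either region.* The predictor knows two regressors $r,r'$ of this region with $\|r-r'\|>\eta$. Take an orthonormal basis $b_1,b_2$ with $b_1$ parallel to $r'-r$, and write
$$f(u)=c+w_1\,b_1\cdot(u-r)+w_2\,b_2\cdot(u-r).$$
Then $|c|\le2\sqrt n$, $|w_1|\le4n^{3/2}$ and $|w_2|\le B$. The last term is $O(n^{3/2})$ at every regressor of the region.

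Round $c$ and $w_1$ to multiples of $1/n$. Round $w_2$ to $0$ or to $\pm n^{-1}(1+n^{-3})^k$ with an integer $k\ge0$. This changes each prediction by $O(1/n)$ and leaves $n^{O(1)}\ln(eB)$ possible functions. Aggregating their clipped versions gives regret $O(\ln n+\ln\ln(eB))$.

*Narrow rounds after $t_0$.* These all lie in the region that does not contain $r_{t_0}$. Suppose that it is $R_+$. The first such round is entered from $R_-$, so every narrow regressor in $R_+$ has second coordinate below $a+\eta$.

Let $t$ be any round of this group except the last. If $x[t]\ge a$, then $t+1$ also belongs to the group. In that case $x[t-1]<a+\eta$ and $x[t]\le x[t-1]+\eta$. Thus every outcome but the last lies in $[-1,a+2\eta]$.

Truncate the outcomes to $[-1,a]$. Apart from the last round, which adds at most $4$ to the regret, this changes both total losses by $O(1)$, because $\sum|f(r_t)|\le2n$. Now rescale this interval, of half-length $\rho=(1+a)/2$, and apply Lemma 1 with slope bound $B/\rho$. The regret is at most
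$$2\rho^2\ln B+O(\ln n+\ln\ln(eB)).$$
For $R_-$, the same argument applies with $\rho=(1-a)/2$.

Summing over the groups proves the theorem, since $\ln\ln(eB)=O(\ln n+(\ln B)^2/n)$. ∎

## VI. Conclusions

On a fixed grid, with arbitrary initial samples, we have found the leading cost of competing with slopes of norm $B$. For scalar prediction, the cost per region beyond $2\ln n$ is $2\ln\min\{n,\ln(eB)\}$. For $p\ge2$, the cost per region beyond $(p+1)\ln n$ is $2(p-1)\ln B$, until $\ln B$ comes within a polylogarithmic factor of $n$. The quadratic penalty of [1] can therefore be reduced to these terms and, to leading order, no further.

For general box partitions with $p\ge2$ and at least two regions, we have determined only the order of the regret. Theorem 4 shows that its constant depends on how a sequence can pass between regions. We have not addressed whether the mixtures of Theorem 1 can be computed as cheaply as the predictors of [1].
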